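\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\def\R{{\mathbb R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A first-order method with nearly optimal complexity for globally solving nonconvex-nonconcave cubic regularization subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Yue and Zhou used a convex reformulation to solve the nonconvex cubic regularization subproblem in $\tilde O(\epsilon^{-1/2})$ matrix-vector multiplications. We ask how much of this hidden convexity survives when an opponent replies with a cubic-regularized step of its own. The resulting min-max problem is nonconvex-nonconcave, and its max-function can have $2n-2$ strict local minimizers that are not global. Our main result is that a \emph{global} $\epsilon$-optimal solution can nevertheless be computed in $\tilde O(\epsilon^{-1})$ matrix-vector multiplications. The same holds with trust regions in place of the cubic terms, so that for quadratic games on Euclidean balls, giving up both convexity and concavity costs only logarithmic factors. We prove a lower bound of $\Omega(\epsilon^{-1})$ for all randomized algorithms. We also show that tractability ends at two moves: the value of the two-move game can be compared exactly with a given rational number in polynomial time, whereas with a third move it is NP-hard to approximate to inverse polynomial accuracy.
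\end{abstract}

\section{Introduction}
Robust optimization and adversarial learning lead to problems $\min_x\max_z F(x,z)$ in which the smooth function $F$ is neither convex in $x$ nor concave in $z$. When $z$ is absent, a standard tool is the cubic regularization method \cite{NP,CGT}, whose steps are global solutions of
\begin{equation}\label{CRS}\tag{CRS}
\min_{x\in\R^n}\ \frac12x^TAx+b^Tx+\frac\rho3\|x\|^3 .
\end{equation}
Here $A$ is symmetric, possibly indefinite, $\rho>0$, and $\|\cdot\|$ is the Euclidean norm (the operator norm for matrices). Jiang, Yue and Zhou \cite{JYZ} turned \eqref{CRS} into a convex problem by introducing a variable $y\ge\|x\|^2$ and shifting $A$ by its minimum eigenvalue $\lambda_1(A)$. They solve the convex problem by an accelerated method and then move along an approximate eigenvector until $\|x\|^2=y$. This gives an $\epsilon$-optimal solution in $\tilde O(\epsilon^{-1/2})$ matrix-vector multiplications, where $\tilde O(\cdot)$ suppresses logarithms. Randomized Krylov subspace methods attain the same rate \cite{CD}.

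With two players, the corresponding model is
\[
\Phi(x,z)=\frac12x^TAx+b^Tx+\frac\rho3\|x\|^3+x^TBz-\frac12z^TCz-c^Tz-\frac\rho3\|z\|^3,
\]
and the subproblem becomes
\begin{equation}\label{MM}\tag{MM}
\phi^*:=\min_{x\in\R^n}\phi(x),\qquad \phi(x):=\max_{z\in\R^m}\Phi(x,z).
\end{equation}
Both symmetric matrices $A$ and $C$ may be indefinite. Unequal regularization parameters are covered by rescaling $z$. We call $x$ the leader and $z$ the follower, and we say that $x$ is $\epsilon$-optimal if $\phi(x)\le\phi^*+\epsilon$. An \emph{operation} is a multiplication of a vector by $A$, $B$, $B^T$ or $C$.

Huang et al.~\cite{HZZ} and Lin et al.~\cite{LMJ} built second-order methods on this subproblem in the convex-concave case. For convex-concave quadratic games on balls, the method of Nemirovski \cite{Nem} needs $O(\epsilon^{-1})$ operations, and Ouyang and Xu \cite{OX} gave matching lower bounds for deterministic methods. If only the leader's objective is convex, then $\phi$ is still convex. Robust optimization exploits this through semidefinite programming \cite{BN} or by convexifying the follower \cite{HK}. For a nonconvex leader, the guarantees we know of are local. Chen et al.~\cite{CHLWZ} find second-order stationary points of the max-function when the follower is strongly concave. Ostrovskii et al.~\cite{OBR} find first-order stationary points and allow a nonconcave quadratic follower on a ball. Under polyhedral constraints, even local notions of min-max equilibrium are intractable \cite{DSZ}; see \cite{BCCH} for quadratic objectives.

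It is therefore natural to ask whether the reformulation of \cite{JYZ} remains useful against an opponent. Applying it to both players gives the wrong answer. For example, let $n=m=\rho=B=1$, $A=C=-1$ and $b=c=0$. The reformulation replaces each player's cubic by its convex envelope, and the resulting game has value $0$, whereas $\phi^*=\phi(0)=1/6$. Local methods do not suffice either. While \eqref{CRS} has at most one local non-global minimizer \cite{HSY}, the function $\phi$ can have $2n-2$ of them (Section~\ref{sec:three}).

In this paper, we show that \eqref{MM} can still be solved globally in $\tilde O(LR^2/\epsilon)$ operations, where $L$ bounds the matrices and $R$ bounds the solution (Theorem~\ref{thm:main}). Up to logarithms, this is the convex-concave rate on balls, and no randomized algorithm can improve on it (Theorem~\ref{thm:lower}). We are not aware of an earlier global complexity bound for \eqref{MM} with indefinite $A$. We also prove that one more move makes the problem NP-hard (Theorem~\ref{thm:hard}). The cost of one, two and three alternating moves is thus $\tilde O(\epsilon^{-1/2})$, $\tilde\Theta(\epsilon^{-1})$ and, unless $\mathrm P=\mathrm{NP}$, superpolynomial time.

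The upper bound rests on two observations. First, although the dependence on the follower's Lagrange multiplier is nonconvex, it is enough to try $O(\epsilon^{-1/2})$ multipliers, the $j$th lying at distance of order $j^2\epsilon$ from the boundary of the admissible range. Second, for the $j$th multiplier, an exact penalty turns the game into a joint minimization over $(x,z)$ whose Hessian has norm $O(1/(j^2\epsilon))$. This problem has the hidden convexity of \eqref{CRS} and can be solved in $\tilde O(1/(j\epsilon))$ operations. The total is a harmonic sum. With only one of the two observations, the same count gives $\tilde O(\epsilon^{-3/2})$.

Several ingredients have precedents. The convexification and the final eigenvector step come from \cite{JYZ}, in the unconstrained form of \cite{JZZ}. Locating a convexifying shift by bisection with approximate eigenvalues is known from the generalized trust region subproblem \cite{JL,WK}. A global search over one parameter of a trust region subproblem has been used for regularized total least squares \cite{BB,XWY}. Penalizing a gradient to turn a saddle point into a minimizer goes back to exact augmented Lagrangians \cite{DG} and has been applied to min-max problems with a strongly concave follower \cite{HTWX}.

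Section 2 reduces \eqref{MM} to a one-parameter family of instances of \eqref{CRS}. Section 3 develops and analyzes the algorithm. Section 4 contains the two lower bounds, and Section 5 concludes. Trust regions are treated in the appendix.

\section{Reformulation by the follower's multiplier}
Recall from \cite{NP,CGT} that $x$ solves \eqref{CRS} if and only if $(A+\lambda I)x+b=0$ and $A+\lambda I\succeq0$ for $\lambda=\rho\|x\|$. Hence $\bar z$ is a best response to $x$, that is, a maximizer of $\Phi(x,\cdot)$, if and only if
\begin{equation}\label{eq:opt}
(C+\bar\mu I)\bar z=B^Tx-c,\qquad C+\bar\mu I\succeq0,\qquad \bar\mu=\rho\|\bar z\|.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:young}
\frac\mu2\|z\|^2\le\frac\rho3\|z\|^3+\frac{\mu^3}{6\rho^2}\qquad(\mu\ge0),
\end{equation}
which is an equality when $\mu=\rho\|z\|$. The function $\phi$ is continuous and $\phi(x)\ge\Phi(x,0)$, so its minimum is attained.

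Call $\mu$ \emph{admissible} if $\mu\ge0$ and $D:=C+\mu I\succ0$. For such $\mu$, define
\begin{align*}
\Psi_\mu(x,z)&=\frac12x^TAx+b^Tx+x^TBz-\frac12z^TDz-c^Tz+\frac{\mu^3}{6\rho^2},\\
\phi_\mu(x)&=\max_z\Psi_\mu(x,z)+\frac\rho3\|x\|^3 .
\end{align*}
The maximum is attained at $z_\mu(x)=D^{-1}(B^Tx-c)$. Up to a constant, $\phi_\mu$ is the objective of an instance of \eqref{CRS} with matrix $A+BD^{-1}B^T$.

\begin{thm}\label{thm:reform}
For every admissible $\mu$, we have $\phi\le\phi_\mu$. If $(\bar z,\bar\mu)$ satisfies \eqref{eq:opt} and $\mu=\bar\mu+t$ is admissible with $t\ge0$, then $\|z_\mu(x)\|\le\|\bar z\|$ and
\begin{equation}\label{eq:gap}
\phi_\mu(x)-\phi(x)=\frac{t^2}2\,\bar z^TD^{-1}\bar z+\frac{t^2(3\bar\mu+t)}{6\rho^2}.
\end{equation}
Consequently, $\phi^*=\inf\{\min_x\phi_\mu(x):\mu\text{ admissible}\}$.
\end{thm}
\begin{proof}
The first claim follows from \eqref{eq:young}. Put $\bar D=C+\bar\mu I=D-tI\succeq0$. Then $z_\mu(x)=D^{-1}\bar D\bar z$ and $\|D^{-1}\bar D\|\le1$. By \eqref{eq:opt},
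\[
\phi(x)=\Phi(x,0)+\frac12\bar z^T\bar D\bar z+\frac{\bar\mu^3}{6\rho^2},\qquad
\phi_\mu(x)=\Phi(x,0)+\frac12\bar z^T\bar DD^{-1}\bar D\bar z+\frac{\mu^3}{6\rho^2}.
\]
Subtract, using $\bar DD^{-1}\bar D=\bar D-tI+t^2D^{-1}$. The terms linear in $t$ cancel because $\|\bar z\|=\bar\mu/\rho$, which gives \eqref{eq:gap}. Finally, every $t>0$ yields an admissible $\mu$ with $D\succeq tI$, so the right-hand side of \eqref{eq:gap} tends to $0$ as $t\downarrow0$.
\end{proof}

The reformulation already implies that \eqref{MM} is tractable in the bit model.

\begin{thm}\label{thm:P}
For rational data and a rational number $\alpha$, one can decide in polynomial time whether $\phi^*\ge\alpha$.
\end{thm}
\begin{proof}
For admissible $\mu$, we have $\min\phi_\mu\ge\alpha$ if and only if, for some $\lambda\ge0$, the quadratic function
\[
x\mapsto\phi_\mu(x)-\frac\rho3\|x\|^3+\frac\lambda2\|x\|^2-\frac{\lambda^3}{6\rho^2}-\alpha
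\]
is nonnegative. Sufficiency follows from \eqref{eq:young}. For necessity, let $\bar x$ minimize $\phi_\mu$ and take $\lambda=\rho\|\bar x\|$. By the optimality condition, $\bar x$ also minimizes the quadratic, with value $\phi_\mu(\bar x)-\alpha$.

Nonnegativity of the quadratic means that its coefficient matrix, of order $n+1$, is positive semidefinite. After multiplication by $\det D>0$, the entries of this matrix are polynomials in $(\lambda,\mu)$ of degree at most $m+3$. A symmetric matrix $Y$ is positive semidefinite (definite) exactly when all coefficients of $\xi\mapsto\det(\xi I+Y)$ are nonnegative (positive). By Theorem~\ref{thm:reform}, the statement $\phi^*\ge\alpha$ is therefore a sentence of the form $\forall\mu\,\exists\lambda$ about the signs of $O(n+m)$ polynomials of polynomial degree, which can be computed in polynomial time by interpolation. Sentences in a fixed number of real variables are decidable in polynomial time \cite{Col}.
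\end{proof}

This procedure is not suitable for large problems. We now turn to a method that uses only matrix-vector multiplications.

\section{Complexity of finding an $\epsilon$-optimal solution of \eqref{MM}}

\begin{asm}\label{asm}
Numbers $L$ and $R$ are known such that $\max\{\|A\|,\|B\|,\|C\|,\rho R\}\le L$, and some minimizer $x^*$ of $\phi$ and some best response $z^*$ to it have norms at most $R$.
\end{asm}

Such numbers are easy to obtain. If $\|A\|,\|B\|,\|C\|\le K$ and $\|b\|,\|c\|\le K^2/\rho$, then $L=4K$ and $R=4K/\rho$ will do. Indeed, after scaling to $K=\rho=1$, we have $\phi(0)\le2<\Phi(x,0)$ for $\|x\|\ge4$, and \eqref{eq:opt} then gives $\|z^*\|^2\le\|z^*\|+5$.

Throughout this section, $0<\epsilon\le\rho R^3$ and
\[
\eta:=\frac{\epsilon}{16R^2}\le\frac{\rho R}{16}.
\]

\subsection{A Grid of Multipliers}
Suppose that $\lambda_1(C)\le\theta\le\lambda_1(C)+\eta$. Set $\mu_0=\max\{0,\eta-\theta\}$ and
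\begin{equation}\label{eq:grid}
s_j=j^2\eta,\qquad \mu_j=\mu_0+s_j,\qquad j=1,\dots,j_{\max}:=\left\lceil\sqrt{\rho R/\eta}\,\right\rceil .
\end{equation}
Then $C+\mu_jI\succeq s_jI$, $s_j\le4\rho R\le4L$ and $\mu_j\le6L$.

\begin{lem}\label{lem:grid}
There is an index $j\le j_{\max}$ with $\phi_{\mu_j}(x^*)\le\phi^*+13\eta R^2$ and $\|z_{\mu_j}(x^*)\|\le R$.
\end{lem}
\begin{proof}
Let $\mu^*=\rho\|z^*\|\le\rho R\le\mu_{j_{\max}}$. By \eqref{eq:opt}, $\mu^*\ge\max\{0,-\lambda_1(C)\}$, so $\mu_0\le\mu^*+\eta$. Let $j\ge1$ be the smallest index with $t:=\mu_j-\mu^*\ge0$. If $j=1$, then $t\le2\eta$. Otherwise $t\le s_j-s_{j-1}\le2j\eta$. In both cases $t^2\le4\eta s_j\le16\eta\rho R$, and in particular $t\le\rho R$. Theorem~\ref{thm:reform} gives the bound on $z_{\mu_j}(x^*)$ and
\[
\phi_{\mu_j}(x^*)-\phi^*\le\frac{t^2R^2}{2s_j}+\frac{16\eta\rho R\cdot4\rho R}{6\rho^2}\le\Big(2+\frac{32}3\Big)\eta R^2.\qedhere
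\]
\end{proof}

\subsection{An Equivalent Joint Minimization Problem}
One could minimize each $\phi_{\mu_j}$ by the method of \cite{JYZ}, but every multiplication by its matrix would require solving a linear system with $D$. We avoid these inner solves by keeping $z$ as a variable.

Fix $j$ and write $\mu=\mu_j$, $s=s_j$ and $u=(x,z)$. With the residual $r(u)=B^Tx-c-Dz$, consider
\begin{equation}\label{JP}\tag{JP}
\min_{u\in\R^{n+m}}\ f(u):=q(u)+\frac\rho3\|x\|^3,\qquad q(u):=\Psi_\mu(x,z)+\frac1{2s}\|r(u)\|^2 .
\end{equation}
The Hessian of the quadratic function $q$ is
\[
H=\begin{pmatrix}A&B\\B^T&-D\end{pmatrix}+\frac1s\begin{pmatrix}B\\-D\end{pmatrix}\begin{pmatrix}B^T&-D\end{pmatrix}.
\]
A multiplication by $H$, or an evaluation of $f$ or $\nabla q$, costs $O(1)$ operations. Let $E=\diag(I_n,0)$.

\begin{lem}\label{lem:joint}
For all $u=(x,z)$, we have $f(u)\ge\phi_\mu(x)$, with equality if $z=z_\mu(x)$. Moreover, $u^THu\ge x^TAx$, and
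\[
\|H+\lambda E\|+2\eta\le\Gamma_j:=90L^2/s_j\qquad\text{for all }\lambda\in[0,L].
\]
\end{lem}
\begin{proof}
Completing the square gives $\max_{z'}\Psi_\mu(x,z')=\Psi_\mu(x,z)+\frac12r(u)^TD^{-1}r(u)$. Therefore
\[
f(u)=\phi_\mu(x)+\frac12r(u)^T\big(s^{-1}I-D^{-1}\big)r(u).
\]
The last term is nonnegative because $D\succeq sI$, and it vanishes at $z=z_\mu(x)$. Comparing the quadratic parts of the two sides gives $u^THu\ge x^T(A+BD^{-1}B^T)x\ge x^TAx$. Finally, $\|D\|\le7L$ implies $\|H\|\le8L+50L^2/s$. The stated bound follows from $\lambda+2\eta\le2L$ and $s\le4L$.
\end{proof}

\subsection{A Convex Surrogate Problem}
The cubic term in \eqref{JP} involves only $x$, so we shift $H$ by a multiple of $E$. We call $\lambda\in[0,L]$ a \emph{valid shift} if
\begin{enumerate}
\item[(i)] $H+\lambda E\succeq-2\eta I$, and
\item[(ii)] either $\lambda=0$, or a vector $v=(v_x,v_z)$ with $v^T(H+\lambda E)v<0$ is available.
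\end{enumerate}
Following \cite{JYZ,JZZ}, let
\[
J_\lambda(x)=\min_{y\ge\|x\|^2}\Big\{\frac\rho3y^{3/2}-\frac\lambda2y\Big\}.
\]
The minimum is attained at $\sqrt y=\max\{\|x\|,\lambda/\rho\}$. The surrogate for \eqref{JP} is
\begin{equation}\label{SP}\tag{SP}
\min_{u\in\R^{n+m}}\ g(u):=\Big[q(u)+\frac\lambda2\|x\|^2+\eta\|u\|^2\Big]+J_\lambda(x).
\end{equation}
The bracket is a convex quadratic by (i), and its gradient is $\Gamma_j$-Lipschitz. The function $J_\lambda$ is convex, being a partial minimum of a convex function over a convex set. Its proximal mapping with step $1/\Gamma_j$ fixes $x$ if $\|x\|\le\lambda/\rho$. Otherwise it rescales $x$ to the length $\ell>0$ that solves $\rho\ell^2-\lambda\ell=\Gamma_j(\|x\|-\ell)$.

The next lemma shows that nothing is lost in returning from \eqref{SP} to \eqref{JP}. This matters because the return step may be very long in the $z$ variable.

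\begin{lem}\label{lem:round}
Let $\lambda$ be a valid shift. For every $u$, we have $g(u)\le f(u)+\eta\|u\|^2$, and $O(1)$ operations suffice to compute a point $\hat u$ with $f(\hat u)\le g(u)-\eta\|u\|^2$.
\end{lem}
\begin{proof}
Put $\tilde f(u)=g(u)-\eta\|u\|^2$. Choosing $y=\|x\|^2$ shows that $\tilde f(u)\le f(u)$, with equality if $\|x\|\ge\lambda/\rho$. In that case take $\hat u=u$.

Otherwise $\lambda>0$, and (ii) provides $v$. We have $v_x\ne0$, since $v_x=0$ would give $v^T(H+\lambda E)v\ge0$ by Lemma~\ref{lem:joint}. Thus $\{t:\|x+tv_x\|\le\lambda/\rho\}$ is a compact interval containing $0$. On this interval $J_\lambda(x+tv_x)$ is constant, so $t\mapsto\tilde f(u+tv)$ is concave by (ii). Let $\hat u=u+tv$ for the endpoint $t$ with the smaller value. Then $f(\hat u)=\tilde f(\hat u)\le\tilde f(u)$.
\end{proof}

\subsubsection{Approximate Computation of the Shift}
We use the following standard guarantee for the Lanczos method.

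\begin{lem}[\cite{KW}; see also Lemma 9 in \cite{RW}]\label{lem:lanczos}
Let $Y$ be a symmetric matrix of order $N$ with $\|Y\|\le\Gamma$, and let $0<\eta\le\Gamma$ and $0<\delta'\le1/2$. From a uniformly random unit starting vector and with $O(\sqrt{\Gamma/\eta}\,\log(N/\delta'))$ multiplications by $Y$, the Lanczos method returns a unit vector $v$ that satisfies $v^TYv\le\lambda_1(Y)+\eta$ with probability at least $1-\delta'$.
\end{lem}

We say that a call \emph{succeeds} if this inequality holds. To find a shift, start from $[\lambda_-,\lambda_+]=[0,L]$ and apply the Lanczos method to $H+\lambda E$ at the midpoint $\lambda$. If the returned vector satisfies $v^T(H+\lambda E)v<0$, store it and set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$. After $\lceil\log_2(L/\eta)\rceil$ such steps, output $\lambda_-$.

\begin{lem}\label{lem:shift}
If all the calls succeed, the output is a valid shift.
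\end{lem}
\begin{proof}
Property (ii) holds for $\lambda_-$ by construction. The inequality $H+\lambda_+E\succeq-\eta I$ holds initially by Lemma~\ref{lem:joint}, and every successful call preserves it. At the end $\lambda_+-\lambda_-\le\eta$, which gives (i).
\end{proof}

\subsubsection{Convergence Rate of the Overall Method}
We solve \eqref{SP} by the accelerated proximal gradient method (APG).

\begin{lem}[Theorem 4.4 in \cite{BT}]\label{lem:apg}
Let $g$ be the sum of a convex function with $\Gamma$-Lipschitz gradient and a proper closed convex function, and let $u^\dagger$ minimize $g$. The $k$th iterate of APG with step $1/\Gamma$, started at $0$, satisfies $g(u_k)\le g(u^\dagger)+2\Gamma\|u^\dagger\|^2/(k+1)^2$.
\end{lem}

\begin{algorithm}[ht]
\caption{Global solution of \eqref{MM}}\label{alg}
\begin{algorithmic}[1]
\Require $L,R,\epsilon,\delta$. All Lanczos calls use accuracy $\eta$ and $\delta'=\delta/(1+j_{\max}\lceil\log_2(L/\eta)\rceil)$.
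\State apply the Lanczos method to $C$, let $\theta$ be the Rayleigh quotient of its output, and form the grid \eqref{eq:grid}
\For{$j=1,\dots,j_{\max}$}
\State let $f_j$ be the objective of \eqref{JP} for $(\mu_j,s_j)$, and compute a shift by bisection
\State run $k_j=\lceil\sqrt{30\Gamma_j/\eta}\,\rceil$ iterations of APG on \eqref{SP}, starting at $0$
\State apply Lemma~\ref{lem:round} to the last iterate to obtain $\hat u_j=(\hat x_j,\hat z_j)$
\EndFor
\State \Return $\hat x=\hat x_j$ and $\hat f=f_j(\hat u_j)$ for an index $j$ that minimizes $f_j(\hat u_j)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm} hold, let $0<\epsilon\le\rho R^3$ and $0<\delta\le1/2$, and put $\kappa=LR^2/\epsilon$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\phi^*\le\phi(\hat x)\le\hat f\le\phi^*+\epsilon .
\]
The number of operations is
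\[
O\Big(\kappa\,\log^2(2\kappa)\,\log\frac{(n+m)\kappa}{\delta}\Big)=\tilde O\Big(\frac{LR^2}{\epsilon}\Big).
\]
\end{thm}
\begin{proof}
By a union bound, all Lanczos calls succeed with probability at least $1-\delta$. Assume that they do. By Theorem~\ref{thm:reform} and Lemma~\ref{lem:joint}, $f_j(x,z)\ge\phi(x)\ge\phi^*$ for every $j$, $x$ and $z$. This proves the first two inequalities. It remains to find one $j$ with $f_j(\hat u_j)\le\phi^*+\epsilon$.

Take $j$ from Lemma~\ref{lem:grid} and let $g$ be its surrogate. The shift is valid by Lemma~\ref{lem:shift}. Since $f_j\ge\phi^*$, the second part of Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:coercive}
g(u)\ge\phi^*+\eta\|u\|^2\qquad\text{for all }u.
\end{equation}
In particular, $g$ has a minimizer $u^\dagger$. The point $\bar u=(x^*,z_{\mu_j}(x^*))$ satisfies $\|\bar u\|^2\le2R^2$, so Lemmas~\ref{lem:round}, \ref{lem:joint} and \ref{lem:grid} give
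\[
g(u^\dagger)\le g(\bar u)\le f_j(\bar u)+2\eta R^2=\phi_{\mu_j}(x^*)+2\eta R^2\le\phi^*+15\eta R^2 .
\]
Together with \eqref{eq:coercive}, this yields $\|u^\dagger\|^2\le15R^2$. By Lemmas~\ref{lem:round} and \ref{lem:apg},
\[
f_j(\hat u_j)\le g(u^\dagger)+\frac{30\Gamma_jR^2}{k_j^2}\le\phi^*+16\eta R^2=\phi^*+\epsilon .
\]

To count operations, note that $L/\eta=16\kappa$, $j_{\max}=O(\sqrt\kappa)$ and
\[
1\le\sqrt{\Gamma_j/\eta}=\frac{\sqrt{90}\,L}{j\eta}=O(\kappa/j).
\]
The $j$th pass through the loop therefore costs $O\big((\kappa/j)\log(2\kappa)\log((n+m)\kappa/\delta)\big)$ operations. Summing over $j$ gives the stated bound, which also covers the first Lanczos call.
\end{proof}

\section{Lower bounds}
\subsection{Optimality of the Rate}
The hard instance asks the leader to find a null vector of $B^T$. Bounds of the same order are known for bilinear games \cite{OX} and, for randomized algorithms, for linear systems \cite{DEM}. We give a short direct proof, using the kind of Gaussian conditioning employed in \cite{BHSW}.

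\begin{lem}\label{lem:null}
Let $k\ge1$ and $n=200k^4$, and let $G\in\R^{(n-1)\times n}$ have independent $\mathcal N(0,1/n)$ entries. Suppose that a randomized algorithm makes at most $k-1$ adaptive multiplications by $G$ or $G^T$ and outputs $x$. Then $\|Gx\|\ge\|x\|/(5k)$ with probability at least $3/4$.
\end{lem}
\begin{proof}
Fix the random choices of the algorithm and count $Gx$ as one more query. Let
\[
S=\begin{pmatrix}0&G^T\\G&0\end{pmatrix}
\]
act on $\R^n\oplus\R^{n-1}$. Each query multiplies $S$ by a vector in one of the two summands. By orthogonalizing and padding, we may assume that the queries are $k$ orthonormal vectors $q_1,\dots,q_k$, each lying in one summand, whose span contains $(x,0)$.

Let $w_i$ be the component of $Sq_i$ orthogonal to $q_1,\dots,q_{i-1}$. It is also orthogonal to $q_i$, because it lies in the other summand. Given the earlier answers, the block of $G$ between the orthogonal complements of the earlier queries still has independent $\mathcal N(0,1/n)$ entries. This follows by induction from rotation invariance. Hence, conditionally on the past, $w_i\sim\mathcal N(0,\Pi_i/n)$ for an orthogonal projection $\Pi_i$ of rank between $n-k$ and $n$. It follows that
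\[
\mathbb E(\|w_i\|^2-1)^2\le\frac2n+\frac{k^2}{n^2}\le\frac3n,\qquad \mathbb E(w_i^Tw_l)^2\le\frac1n\quad(l<i).
\]
Let $W=(w_1,\dots,w_k)$ and $Q=(q_1,\dots,q_k)$. By Markov's inequality for the squared Frobenius norm,
\begin{equation}\label{eq:good}
\|W^TW-I\|\le\frac1{4k}
\end{equation}
with probability at least $1-48k^4/n\ge3/4$. Assume that \eqref{eq:good} holds.

The matrix $U=W^TQ$ is strictly upper triangular. For $l<i$, symmetry gives $q_l^TSq_i=q_i^TSq_l=w_l^Tq_i$. Thus $SQ=W+QU$, and so
\[
W^TSQ=W^TW+U^2 .
\]
Since $U^k=0$ and $\|U\|^2\le\|W\|^2\le1+1/(4k)$, the Neumann series of $(I+U^2)^{-1}$ has at most $k$ nonzero terms, each of norm at most $2$. Hence $\|(I+U^2)a\|\ge\|a\|/(2k)$ for every $a\in\R^k$. By \eqref{eq:good},
\[
\|SQa\|\ge\frac{\|W^TSQa\|}{\|W\|}\ge\frac{\|a\|}{4k\|W\|}\ge\frac{\|a\|}{5k}.
\]
Choosing $a$ with $Qa=(x,0)$ proves the claim.
\end{proof}

\begin{thm}\label{thm:lower}
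Let $\rho R\le L$ and $0<\epsilon\le\rho R^3/12$. Suppose that a randomized algorithm accesses the matrices through at most $k-1$ operations and, on every instance with $n,m\le200k^4$ that satisfies Assumption~\ref{asm}, returns an $\epsilon$-optimal point with probability at least $1/2$. Then $k\ge LR^2/(30\epsilon)$.
\end{thm}
\begin{proof}
Take $G$ as in Lemma~\ref{lem:null}, and set $m=n-1$, $A=-\rho RI_n$, $C=-\rho RI_m$, $b=0$, $c=0$ and $B^T=LG/3$. With $\psi(t)=\frac\rho6(t-R)^2(2t+R)$, we have
\[
\Phi(x,z)=\psi(\|x\|)+x^TBz-\psi(\|z\|).
\]
Restricting the follower to $\|z\|=R$ gives
\[
\phi(x)\ge\psi(\|x\|)+R\|B^Tx\|\ge0.
\]
A null vector of $G$ of norm $R$ has $\phi=0$, and its best responses have norm $R$. So $\phi^*=0$, and Assumption~\ref{asm} holds whenever $\|G\|\le3$. This event has probability at least $1-e^{-n/2}>0.99$ \cite{DS}.

The function $\psi$ is strictly decreasing on $[0,R]$ and $\psi(R/2)=\rho R^3/12$. Hence an $\epsilon$-optimal $x$ satisfies $\|x\|\ge R/2$ and $\|B^Tx\|\le\epsilon/R$, and therefore $\|Gx\|/\|x\|\le6\epsilon/(LR^2)$. The algorithm returns such a point with probability greater than $1/4$. Lemma~\ref{lem:null} then forces $1/(5k)\le6\epsilon/(LR^2)$.
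\end{proof}

\subsection{Hardness of a Third Move}\label{sec:three}
We first construct an instance of \eqref{MM} with $2n$ well-separated solutions. Let $m=n$, $\rho=1$, $C=0$, $b=c=0$, $A=-\diag(a_i)$ and $B=\diag(\beta_i)$, where
\begin{equation}\label{eq:inst}
t_i=2+\frac in,\qquad a_i=2t_i-t_i^{-2},\qquad \beta_i=\big(t_i^{3/2}-t_i^{-3/2}\big)^{2/3},\qquad i=1,\dots,n .
\end{equation}
Let $X^*=\{\pm t_ie_i:1\le i\le n\}$, where $e_i$ is the $i$th coordinate vector.

\begin{lem}\label{lem:many}
For this instance, $\phi=-1/6$ on $X^*$, and
\[
\phi(x)\ge-\frac16+\frac{\dist(x,X^*)^2}{3000\,n^2}\qquad\text{for all }x.
\]
\end{lem}
\begin{proof}
Maximizing over $z$ gives $\phi(x)=\frac12x^TAx+\frac13\|x\|^3+\frac23\|Bx\|^{3/2}$. For $\ell=t_i\sigma^2$ with $\sigma\ge0$, direct expansion shows that
\[
6\phi(\pm\ell e_i)+1=(\sigma-1)^2\big[2t_i^3\sigma^3(\sigma+2)+3\sigma^2+2\sigma+1\big]\ge(\sigma^2-1)^2\ge\frac{(\ell-t_i)^2}9 .
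\]
The identity at $\sigma=1$ proves the first claim.

By continuity, it suffices to prove the second claim for $x\ne0$. Put $\ell=\|x\|$, $p_i=x_i^2/\ell^2$, and
\[
S_1=\sum_ip_i(\ell-t_i)^2,\qquad S_2=1-\sum_ip_i^2 .
\]
On $[2,3]$, the function $(t^{3/2}-t^{-3/2})^{4/3}$ takes values in $(0,9]$ and has derivative at least $1$. So the numbers $\beta_i^2$ are at least $1/n$ apart, and their variance under the weights $p_i$ is at least $S_2/(2n^2)$. The second derivative of $\xi^{3/4}$ is at most $-0.012$ on $(0,9]$. Jensen's inequality for strongly concave functions therefore gives
\[
\Big(\sum_ip_i\beta_i^2\Big)^{3/4}\ge\sum_ip_i\beta_i^{3/2}+\frac{0.003\,S_2}{n^2}.
\]
Multiplying by $\frac23\ell^{3/2}$ and adding the other terms of $\phi$, we obtain
\[
\phi(x)+\frac16\ge\sum_ip_i\Big(\phi(\ell e_i)+\frac16\Big)+\frac{\ell^{3/2}S_2}{500n^2}\ge\frac{S_1}{54}+\frac{\ell^{3/2}S_2}{500n^2}.
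\]
On the other hand, the squared distance from $x$ to $\{\pm t_ie_i\}$ is $(\ell-t_i)^2+2\ell t_i(1-\sqrt{p_i})$. Averaging over $i$ gives $\dist(x,X^*)^2\le S_1+6\ell S_2$. If $\ell\ge1$, this is at most $S_1+6\ell^{3/2}S_2$. If $\ell<1$, then $S_1\ge1$ and it is at most $7S_1$. Either bound proves the claim.
\end{proof}

If $a_1$ is increased by $1/(3000n^2)$, then $\phi$ decreases by $x_1^2/(6000n^2)$. By Lemma~\ref{lem:many}, the $2n-2$ points $\pm t_ie_i$ with $i\ge2$ remain strict local minimizers, and they are no longer global. This is the example announced in the introduction.

Because the leader chooses among signed coordinate vectors, a player who moves before the leader faces an $\ell_\infty$ norm. This makes the three-move problem hard.

\begin{thm}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\epsilon$ can approximate
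\[
V=\max_w\min_x\max_z\Big\{P(w,x,z)-\frac13\|w\|^3+\frac13\|x\|^3-\frac13\|z\|^3\Big\}
\]
to within $\epsilon$. This holds even if $P$ is a rational quadratic form whose Hessian is bounded in norm by an absolute constant.
\end{thm}
\begin{proof}
We reduce from not-all-equal 3-satisfiability, which is NP-complete \cite{Sch}. Consider an instance with $d$ variables and $n-d$ clauses. Let $M\in\mathbb Z^{n\times d}$ be such that $Mw$ lists $w_1,\dots,w_d$ and, for each clause, the sum $\pm w_i\pm w_j\pm w_k$ of its three literals. Put $\nu=\min_{\|w\|=1}\|Mw\|_\infty\le3$, so that
\[
\nu^{-2}=\max\{\|w\|^2:\|Mw\|_\infty\le1\}\le d.
\]
If the instance is satisfiable, a satisfying $w\in\{\pm1\}^d$ shows that $\nu=d^{-1/2}$. If it is not, then for every $w$ with $\|Mw\|_\infty\le1$, the signs of $w$ make the three literals of some clause equal. That clause gives $|w_i|+|w_j|+|w_k|\le1$, so $\|w\|^2\le d-8/9$. In this case $\nu\ge d^{-1/2}+\frac49d^{-3/2}$.

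Let $\tau\in(0,1/n)$ be rational. In \eqref{eq:inst}, round each $\beta_i$ up to a rational number, by at most $\tau^2$. This can only increase $\phi$, so the inequality of Lemma~\ref{lem:many} remains true, and now $\phi=-1/6+O(\tau^2)$ on $X^*$. Define $h(w)\in\R^n$ by $h(w)_i=\tau(Mw)_i/t_i$, and set
\[
P(w,x,z)=\frac12\|w\|^2+h(w)^Tx+\frac12x^TAx+x^TBz .
\]
The minimum of $h(w)^Tx$ over $X^*$ is $-\tau\|Mw\|_\infty$. For general $x$, we therefore have $h(w)^Tx\ge-\tau\|Mw\|_\infty-\|h(w)\|\dist(x,X^*)$. With Lemma~\ref{lem:many}, this gives
\[
-750n^2\|h(w)\|^2\le\min_x\big\{\phi(x)+h(w)^Tx\big\}+\frac16+\tau\|Mw\|_\infty\le O(\tau^2).
\]
Taking a unit vector $w$ that attains $\nu$, and using $\|h(w)\|^2\le9n\tau^2/4$, we get $V\ge-\tau\nu-O(n^3\tau^2)$. Conversely, $\frac12\ell^2-\frac13\ell^3\le\frac16-\frac16(\ell-1)^2$ for $\ell\ge0$, so
\[
V\le\max_{\ell\ge0}\Big\{-\frac16(\ell-1)^2-\tau\nu\ell\Big\}+O(\tau^2)\le-\tau\nu+O(\tau^2).
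\]
Thus $|V/\tau+\nu|=O(n^3\tau)$. Choose $\tau=c_0n^{-5}$, where $c_0$ is a rational absolute constant small enough that this error is at most $n^{-2}/10$. An approximation of $V$ to within $\epsilon=\tau n^{-2}/10$ then determines $\nu$ to within $n^{-2}/5$. This is less than half of the gap $\frac49d^{-3/2}$, so it decides the instance.
\end{proof}

\section{Conclusion}
We have shown that the hidden convexity of \eqref{CRS} withstands one opposing move and, unless $\mathrm P=\mathrm{NP}$, no more than one. The two-move problem \eqref{MM} reduces to a sequence of convex surrogates whose costs form a harmonic series. This gives a global solution in $\tilde O(LR^2/\epsilon)$ matrix-vector multiplications, which is optimal up to logarithmic factors.

Our results are theoretical, and we have not tested the method numerically. The exact logarithmic factors remain open. So does the optimal rate when the coupling $B$ is much smaller than $A$ and $C$, or when the follower is strongly concave, since the instance of Theorem~\ref{thm:lower} has neither property.

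\appendix
\section{Analysis for the trust region version}
Let (TM) denote the problem obtained from \eqref{MM} by deleting the cubic terms and imposing $\|x\|\le R$ and $\|z\|\le R$.

\begin{thm}
Let $\|A\|,\|B\|,\|C\|\le L$, $\|c\|\le LR$ and $0<\epsilon\le LR^2$. With the changes described below, the conclusions of Theorem~\ref{thm:main} hold for \textup{(TM)}. If $\epsilon\le3LR^2/8$, the lower bound of Theorem~\ref{thm:lower} also holds for \textup{(TM)}.
\end{thm}
\begin{proof}
In \eqref{eq:opt}, the last condition becomes $\bar\mu\ge0$ and $\bar\mu(R-\|\bar z\|)=0$ \cite{MS}. The first equation then gives $\bar\mu\le3L$. We keep $\eta=\epsilon/(16R^2)\le L/16$ and take $j_{\max}=\lceil\sqrt{3L/\eta}\,\rceil$. We still have $s_j\le4L$ and $\mu_j\le6L$.

In $\Psi_\mu$, replace $\mu^3/(6\rho^2)$ by $\mu R^2/2$. In $\phi_\mu$ and $f$, replace $\frac\rho3\|x\|^3$ by the indicator function $\iota(x)$ of the ball. Then $\phi\le\phi_\mu$, and the computation that led to \eqref{eq:gap} gives
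\[
\phi_\mu(x)-\phi(x)=\frac{t^2}2\bar z^TD^{-1}\bar z+\frac t2\big(R^2-\|\bar z\|^2\big).
\]
In the proof of Lemma~\ref{lem:grid}, the first term is at most $2\eta R^2$ as before. The second vanishes unless $\mu^*=0$, in which case $j=1$ and $t\le2\eta$. So Lemma~\ref{lem:grid} holds. Lemmas~\ref{lem:joint} and \ref{lem:shift} are unchanged.

In \eqref{SP}, use $J_\lambda=\iota-\lambda R^2/2$, whose proximal mapping is the projection onto the ball. Then
\[
g(u)-\eta\|u\|^2=f(u)-\frac\lambda2\big(R^2-\|x\|^2\big).
\]
For feasible $u$, this is at most $f(u)$, with equality if $\lambda=0$ or $\|x\|=R$. Hence Lemma~\ref{lem:round} holds with $R$ in place of $\lambda/\rho$, taking $\hat u=u$ when $\lambda=0$. The proof of Theorem~\ref{thm:main} now applies without change.

For the lower bound, take $A=-LI$, $C=0$, $b=0$, $c=0$ and $B^T=LG/3$. Then $\phi(x)-\phi^*=\frac L2(R^2-\|x\|^2)+R\|B^Tx\|$. An $\epsilon$-optimal point again satisfies $\|x\|\ge R/2$ and $\|B^Tx\|\le\epsilon/R$, and Lemma~\ref{lem:null} finishes the proof.
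\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BB} A.~Beck and A.~Ben-Tal. On the solution of the Tikhonov regularization of the total least squares problem. {\em SIAM J. Optim.}, 17:98--118, 2006.
\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. {\em SIAM J. Imaging Sci.}, 2:183--202, 2009.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. Robust convex optimization. {\em Math. Oper. Res.}, 23:769--805, 1998.
\bibitem{BCCH} M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In {\em COLT}, 2020.
\bibitem{CD} Y.~Carmon and J.~C. Duchi. First-order methods for nonconvex quadratic minimization. {\em SIAM Rev.}, 62:395--436, 2020.
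\bibitem{CGT} C.~Cartis, N.~I.~M. Gould, and P.~L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. {\em Math. Program.}, 127:245--295, 2011.
\bibitem{CHLWZ} Z.~Chen, Z.~Hu, Q.~Li, Z.~Wang, and Y.~Zhou. A cubic regularization approach for finding local minimax points in nonconvex minimax optimization. arXiv:2110.07098, 2021.
\bibitem{Col} G.~E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In {\em Automata Theory and Formal Languages}, LNCS 33, pages 134--183. Springer, 1975.
\bibitem{DSZ} C.~Daskalakis, S.~Skoulakis, and M.~Zampetakis. The complexity of constrained min-max optimization. In {\em STOC}, 2021.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366. North-Holland, 2001.
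\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DG} G.~Di Pillo and L.~Grippo. A new class of augmented Lagrangians in nonlinear programming. {\em SIAM J. Control Optim.}, 17:618--628, 1979.
\bibitem{HK} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. Online first-order framework for robust convex optimization. {\em Oper. Res.}, 66:1670--1692, 2018.
\bibitem{HSY} Y.~Hsia, R.-L. Sheu, and Y.-X. Yuan. Theory and application of $p$-regularized subproblems for $p>2$. {\em Optim. Methods Softw.}, 32:1059--1077, 2017.
\bibitem{HTWX} X.~Hu, K.-C. Toh, S.~Wang, and N.~Xiao. A minimization approach for minimax optimization with coupled constraints. Preprint, 2024.
\bibitem{HZZ} K.~Huang, J.~Zhang, and S.~Zhang. Cubic regularized Newton method for saddle point models: a global and local convergence analysis. arXiv:2008.09919, 2020.
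\bibitem{JL} R.~Jiang and D.~Li. A linear-time algorithm for generalized trust region subproblems. {\em SIAM J. Optim.}, 30:915--932, 2020.
\bibitem{JYZ} R.~Jiang, M.-C. Yue, and Z.~Zhou. An accelerated first-order method with complexity analysis for solving cubic regularization subproblems. {\em Comput. Optim. Appl.}, 79:471--506, 2021.
\bibitem{JZZ} R.~Jiang, Z.~Zhou, and Z.~Zhou. Cubic regularization methods with second-order complexity guarantee based on a new subproblem reformulation. arXiv:2112.09291, 2021.
\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. {\em SIAM J. Matrix Anal. Appl.}, 13:1094--1122, 1992.
\bibitem{LMJ} T.~Lin, P.~Mertikopoulos, and M.~I. Jordan. Explicit second-order min-max optimization: practical algorithms and complexity analysis. arXiv:2210.12860, 2022.
\bibitem{MS} J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step. {\em SIAM J. Sci. Stat. Comput.}, 4:553--572, 1983.
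\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. {\em SIAM J. Optim.}, 15:229--251, 2004.
\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. {\em Math. Program.}, 108:177--205, 2006.
\bibitem{OBR} D.~M. Ostrovskii, B.~Barazandeh, and M.~Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950, 2021.
\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. {\em Math. Program.}, 185:1--35, 2021.
\bibitem{RW} C.~W. Royer and S.~J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. {\em SIAM J. Optim.}, 28:1448--1477, 2018.
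\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In {\em STOC}, pages 216--226, 1978.
\bibitem{WK} A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan. The generalized trust region subproblem: solution complexity and convex hull results. {\em Math. Program.}, 191:445--486, 2022.
\bibitem{XWY} Y.~Xia, L.~Wang, and M.~Yang. A fast algorithm for globally solving Tikhonov regularized total least squares problem. {\em J. Global Optim.}, 73:311--330, 2019.
\end{thebibliography}
\end{document}
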